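\documentclass[12pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\def\bbE{\mathbb E}\def\bbP{\mathbb P}\def\bbZ{\mathbb Z}
\def\BX{\mathbf X}\def\cX{\mathcal X}\def\cG{\mathcal G}
\def\rd{{\rm d}}\def\rL{{\rm L}}\def\rA{{\rm A}}
\def\vphi{\varphi}\def\veps{\varepsilon}\def\lam{\lambda}
\def\Hw{H^{\rm w}_{\phi_n}}\def\Iw{I^{\rm w}_{\phi_n}}

\title{\bf Weighted entropy rates for additive weights:\\
sharp conditions and remainders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a stationary ergodic process with entropy rate $h$ and weight functions $\phi_n$ with $\phi_n/n\to\alpha$. Suhov and Stuhl showed, under boundedness or $\rL_2$ assumptions, that the weighted entropy of an $n$-string is $\alpha hn^2+o(n^2)$. They also conjectured a sufficient condition for the $\rL_2$ Shannon--McMillan--Breiman theorem. We disprove the conjecture and find the necessary and sufficient correction. On general alphabets, for weights dominated by additive ones, we obtain the {\it primary rate} $\alpha h$ under a quantile condition which cannot be weakened for any countable marginal law of finite entropy. Under this condition, for additive weights on a countable alphabet, we bound the remainder by a constant times $n\sum_{k<n}\int_0^{\beta(k)}Q_wQ_\zeta$. Here $\beta(k)$ are the coefficients of absolute regularity, and $Q_w$, $Q_\zeta$ are the quantile functions of an envelope $w\geq1$ of the weight and of $\log(1+\hbox{rank of a letter})$. For every marginal, envelope and mixing rate tending to zero for which the series diverges, this order is attained. Hence convergence of the series is the exact condition for the {\it secondary rate} to exist throughout the corresponding class of processes and weights.
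\end{abstract}

\section{Introduction}

This paper sharpens the theorem of Suhov and Stuhl \cite{SS} on weighted entropy rates for asymptotically additive weight functions. We ask when the primary rate exists, how fast it is approached, and when there is a secondary rate. Multiplicative weights are not considered.

Let $\BX=(X_i,i\in\bbZ)$ be a stationary random process (RP) with distribution $\bbP$ and values in a standard Borel space $\cX$. Probability mass/density functions (PM/DFs) refer to a $\sigma$-finite measure $\nu$, which is the counting measure when $\cX$ is countable (finite or infinite). As in \cite{SS}, we assume that $X_0$ has a conditional PM/DF $p(\,\cdot\,|\BX_{-\infty}^{-1})$ given the past. Then the string $\BX_1^n=(X_1,\ldots,X_n)$ has a PM/DF $f_n$; we write $p=f_1$. With natural logarithms, set
$$\eta(x)=-\log p(x),\quad\eta_j=\eta(X_j),\quad
\xi_j=-\log p(X_j|\BX_{-\infty}^{j-1}),\quad h=\bbE\xi_0 .$$
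The standard information (SI) and standard entropy (SE) are $I_n=-\log f_n(\BX_1^n)$ and $H_n=\bbE I_n$, with $I_0=H_0=0$. A real weight function (WF) $\phi_n=\phi_n(\BX_1^n)$ defines the weighted information (WI) and weighted entropy (WE)
$$\Iw=\phi_nI_n,\qquad\Hw=\bbE\Iw .$$
The WF is {\it additive} if $\phi_n=\sum_{j=1}^n\vphi(X_j)$, and {\it asymptotically additive} if $\phi_n/n$ tends to a finite constant $\alpha$. In the additive case we put $\alpha=\bbE\vphi(X_0)$.

We use the Shannon--McMillan--Breiman (SMB) theorem of Barron \cite{Ba} and Algoet--Cover \cite{AC} in the following form: if $\bbP$ is ergodic and $\eta_0^+$, $\xi_0^-$ are integrable, then $h$ is finite and
\begin{equation}\label{SMB}I_n/n\to h\quad\bbP\hbox{-a.s.}\end{equation}
Theorem 3.1 of \cite{SS} deduces that $\Iw/n^2\to\alpha h$ a.s.\ if $\phi_n/n\to\alpha$ a.s. It also gives the primary WE rate,
\begin{equation}\label{prim}\Hw=\alpha hn^2+o(n^2),\end{equation}
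when (a) $\phi_n/n$ is uniformly bounded, (b) $I_n/n$ is uniformly bounded, or (c) both ratios converge in $\rL_2$. Remark 3.2 there conjectures that $\xi_0\in\rL_2$ is enough for $\rL_2$-convergence in \eqref{SMB}.

We say that the secondary rate exists if, for a finite $\rA_1$,
\begin{equation}\label{sec}\Hw=\alpha hn^2+\rA_1n+o(n).\end{equation}
Theorem 3.8 of \cite{SS} obtains this, without the quadratic term, by assuming convergence of a series of correlations between the weight and the conditional informations. The assumption is checked there for finite Markov chains with positive transitions. See also the survey \cite{KSS}.

Mean convergence in \eqref{SMB} is classical in $\rL_1$ (Moy, Perez; see \cite{Ki,Ba}) and, for finite alphabets, in every $\rL_s$ \cite{IT}. The closest remainder estimate known to us is Haydn's bound on $H_n-nh$ for absolutely regular RPs \cite{Ha}, which corresponds to $\vphi\equiv1$; see Remark \ref{rHa}. Conditions that combine quantile functions with mixing coefficients, and examples showing their sharpness, come from the central limit theory of Doukhan--Massart--Rio \cite{DMR} and Bradley \cite{Br}.

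Section 2 sets out our conditions and summarises the results. Primary rates are treated in Section 3, remainders and secondary rates in Section 4.

\section{Quantile and mixing conditions}

For a random variable $Y\geq0$ let $Q_Y(u)=\inf\{t\geq0:\bbP(Y>t)\leq u\}$. For a function $g\geq0$ on $\cX$ we write $Q_g$ for $Q_{g(X_0)}$. If $\mu\leq\bbP$ is a measure of mass at most $u\leq1$, then
\begin{equation}\label{HL}\int YY'\,\rd\mu\leq\int_0^uQ_YQ_{Y'} .\end{equation}
This Hardy--Littlewood inequality follows by integrating $\mu(Y>s,Y'>t)\leq\min\{u,\bbP(Y>s),\bbP(Y'>t)\}$ over $s,t>0$. If $\cX$ is countable, arranging the letters along $(0,1)$ in decreasing order of $g$ gives a map $x_g:(0,1)\to\cX$ such that, for $U$ uniform on $(0,1)$,
\begin{equation}\label{xg}x_g(U)\hbox{ has law }p,\qquad g(x_g(U))=Q_g(U)\ \hbox{ a.s.}\end{equation}

Let $\bbP'$ be the distribution under which $\BX_{-\infty}^0$ and $\BX_1^\infty$ are independent and keep their laws. The coefficients of absolute regularity are $\beta(0)=1$ and
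$$\beta(k)=\sup\big\{|\bbP(A)-\bbP'(A)|:\;A\in\sigma(\BX_{-\infty}^0,\BX_k^\infty)\big\},\quad k\geq1 .$$
They do not increase with $k$ and are unchanged by time reversal. A {\it mixing rate} is any non-increasing sequence $b(k)\to0$ with $b(0)=1$.

In Section 4 the alphabet is countable and has at least two letters. We label the letters $1,2,\ldots$ by rank, fix an envelope $w$ for the weights, and assume
\begin{equation}\label{stand}p(1)\geq p(2)\geq\cdots>0,\qquad w\geq1,\qquad\int_0^1Q_wQ_\eta<\infty .\end{equation}
Since $\eta\geq\eta(1)>0$, the quantities $H_1$, $\bbE w(X_0)$ and $\bbE[w(X_0)\eta_0]$ are then finite. Put
\begin{equation}\label{Gam}\zeta(x)=\log(1+x),\qquad
\Gamma_n(w,b)=\sum_{0\leq k<n}\int_0^{b(k)}Q_wQ_\zeta,\quad1\leq n\leq\infty .\end{equation}
As $p(x)\leq1/x$, we have $\log2\leq\zeta\leq\log2+\eta$. So every term in \eqref{Gam} is finite, and $\Gamma_n\geq\log2$. The function $\zeta$ can be much smaller than $\eta$. It still bounds entropies, by Gibbs' inequality, because
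\begin{equation}\label{Kraft}\sum_xe^{-2\zeta(x)}\leq1 .\end{equation}
The comparison of entropy with the logarithm of the rank goes back to Wyner \cite{Wy} and Elias \cite{El}.

Our results are the following.

\smallskip
(A) For an ergodic RP with $\xi_0\in\rL_2$, the $\rL_2$-SMB theorem holds if and only if $\eta_0\in\rL_2$. This can fail when $\xi_0$ is bounded and $H_1$ is finite (Theorem \ref{TLs}, Example \ref{Etree}).

\smallskip
(B) For an ergodic RP with $\eta_0^+,\xi_0^-\in\rL_1$ and asymptotically additive WFs dominated by additive ones, one quantile integral ensures \eqref{prim}. On countable alphabets this is the weakest such condition on the marginal and the envelope (Theorem \ref{Tprim}).

\smallskip
(C) Assume \eqref{stand} and fix a mixing rate $b$. Consider all stationary RPs with marginal $p$ and $\beta\leq b$, and all additive WFs with $|\vphi|\leq w$. If $\Gamma_\infty(w,b)<\infty$, they all have a secondary rate. Otherwise the worst remainder in \eqref{prim} has the exact order $n\Gamma_n(w,b)$ (Theorems \ref{Tup} and \ref{Tlow}).

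\section{Primary rates}

\subsection{Mean convergence of the SI}

The next lemma is a conditional form of the likelihood-ratio bounds used in \cite{Ba,AC}.

\begin{lemma}\label{Lsand}
Let $e_n=(I_n-\sum_{j=1}^n\eta_j)^+$. Then $\bbP(e_n>t|X_i)\leq e^{-t}$ for $1\leq i\leq n$, $t\geq0$. Also, for $0\leq m<n$,
\begin{equation}\label{low}(I_n-I_m)^-\leq\bbE\Big[\sum_{m<j\leq n}\xi_j^-\,\Big|\,\BX_1^n\Big].\end{equation}
In particular,
\begin{equation}\label{dom}|I_n|\leq e_n+\bbE\Big[\sum_{j=1}^n(\eta_j^++\xi_j^-)\,\Big|\,\BX_1^n\Big].\end{equation}
\end{lemma}

\begin{proof}
Given $X_i$, the other $n-1$ digits have PM/DF $f_n/p(X_i)$. Hence
$$\bbE\big[e^{I_n-\sum_j\eta_j}\big|X_i\big]\leq\prod_{j\neq i}\int p(x_j)\nu(\rd x_j)=1,$$
and Markov's inequality gives the first claim.

Let $S=\sum_{m<j\leq n}\xi_j$. Then $e^{-S}$ and $e^{-(I_n-I_m)}$ are the values at $\BX_{m+1}^n$ of its conditional PM/DFs given $\BX_{-\infty}^m$ and given $\BX_1^m$, respectively. For measurable $g\geq0$, conditioning on $\BX_{-\infty}^m$ and cancelling the first PM/DF yields
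$$\bbE\big[g(\BX_1^n)e^{S-(I_n-I_m)}\big]\leq\bbE g(\BX_1^n).$$
Thus $\bbE[e^S|\BX_1^n]\leq e^{I_n-I_m}$. Now \eqref{low} follows from $S\geq-\sum_{m<j\leq n}\xi_j^-$ and Jensen's inequality. Taking $m=0$ gives \eqref{dom}.
\end{proof}

\begin{theorem}\label{TLs}
Let $\bbP$ be ergodic, $1\leq s<\infty$ and $\xi_0^-\in\rL_s$. The following are equivalent:
{\rm(i)} $\eta_0\in\rL_s$;
{\rm(ii)} $I_n\in\rL_s$ for some $n\geq1$;
{\rm(iii)} $h$ is finite and $I_n/n\to h$ in $\rL_s$.
\end{theorem}

\begin{proof}
Assume (i). By the mean ergodic theorem, $n^{-1}\sum_{j=1}^n(\eta_j^++\xi_j^-)$ converges in $\rL_s$ to a constant. So does its conditional expectation given $\BX_1^n$. Also $e_n/n\to0$ in $\rL_s$. By \eqref{dom}, the variables $|I_n/n|^s$ are uniformly integrable, and \eqref{SMB} gives (iii). Clearly (iii) implies (ii).

Assume (ii). We have $\eta_1^+\leq I_n^++(I_n-I_1)^-$ and $\eta_1^-=I_1^-$. Both lie in $\rL_s$ by \eqref{low}, which is (i).
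\end{proof}

\begin{example}\label{Etree}
Condition (i) does not follow from $\xi_0\in\rL_2$. Let $\cX$ be the rooted binary tree, with $2^l$ vertices at level $l\geq0$. Put $p(x)=c\,2^{-l}(l+1)^{-3}$ at level $l$. Let a Markov chain move from $x$ to each neighbour $y$ with probability $\frac14\min\{1,p(y)/p(x)\}$, and stay at $x$ otherwise. It is irreducible and reversible with respect to $p$, so its stationary version is ergodic. All non-zero transition probabilities are at least $1/64$, so $0\leq\xi_0\leq\log64$.

Level $l$ has probability $c(l+1)^{-3}$, and $\eta\sim l\log2$ on it. Thus $H_1<\infty$, while $I_n\geq\eta_1\notin\rL_2$ for every $n$. This disproves the conjecture of \cite{SS}.

The intended consequence fails too. For $\vphi=(l+1)/\log(l+2)$ we have $\vphi(X_0)\in\rL_2$, so $\phi_n/n\to\alpha$ a.s.\ and in $\rL_2$. Yet $\Hw\geq\bbE[\vphi(X_1)\eta_1]=\infty$ for every $n$.
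\end{example}

\subsection{A general statement}

\begin{theorem}\label{Tprim}
Let $\bbP$ be ergodic, let $Z=1+\eta_0^++\xi_0^-$ be integrable, and let $\phi_n/n\to\alpha$ in probability.
\begin{description}
\item[\rm(I)] Suppose that $|\phi_n|\leq\sum_{j=1}^nw(X_j)$, where $w\geq0$ and
\begin{equation}\label{QQ}\int_0^1Q_wQ_Z<\infty .\end{equation}
Then $\Iw/n^2\to\alpha h$ in $\rL_1$. In particular, \eqref{prim} holds.
\item[\rm(II)] Suppose that $\cX$ is countable, $w\geq0$, $\bbE w(X_0)<\infty$ and \eqref{QQ} fails. Then there is a stationary ergodic Markov chain with the same marginal $p$ for which the additive WF with $\vphi=w$ has infinite WE for all $n\geq2$.
\item[\rm(III)] Suppose that $\cX$ is finite and $\phi_n/n\to\alpha$ in $\rL_1$. Then
$$\Hw=\alpha hn^2+\bbE\big[\phi_n\log^+(|\phi_n|/n)\big]+o(n^2).$$
So \eqref{prim} holds if and only if the middle term is $o(n^2)$.
\end{description}
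\end{theorem}

\begin{proof}
(I) Convergence in probability follows from \eqref{SMB}. Let $\overline w_n=n^{-1}\sum_{i=1}^nw(X_i)$ and $Z_j=1+\eta_j^++\xi_j^-$. By \eqref{dom},
$$|\Iw|/n^2\leq\overline w_ne_n/n+T_n,\qquad
T_n=\overline w_n\,\bbE\Big[\frac1n\sum_{j=1}^nZ_j\,\Big|\,\BX_1^n\Big].$$
Since $\bbE[e_n|X_i]\leq1$, the first term has mean at most $\bbE w(X_0)/n\to0$. For $A\in\sigma(\BX_1^n)$, \eqref{HL} gives
$$\bbE[T_n{\bf1}_A]=n^{-2}\sum_{i,j}\bbE[w(X_i)Z_j{\bf1}_A]\leq\int_0^{\bbP(A)}Q_wQ_Z .$$
Hence the $T_n$ are uniformly integrable, and the convergence holds in $\rL_1$.

(II) Here $Z=1+\eta_0$, so $\int_0^1Q_wQ_\eta=\infty$. Let the law of $(X_1,X_2)$ be the average of $p\otimes p$ and the law of $(x_w(U),x_\eta(U))$; see \eqref{xg}. Both marginals are $p$, so this defines a stationary Markov chain, irreducible on the support of $p$. For $n\geq2$ we have $I_n\geq\eta_2$, and so $\Hw\geq\bbE[w(X_1)\eta_2]\geq\frac12\int_0^1Q_wQ_\eta=\infty$.

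(III) Put $u_n=|\phi_n|/n$, $V_n=I_n-\log^+u_n$ and $c=\max\{1,\sup_n\bbE u_n\}$. Since $u_nf_n\leq c$ and $I_n\geq0$, we have $V_n\geq-\log c$. Next, $u_ne^{V_n}\leq1/f_n$, so $\bbE[u_ne^{V_n}]\leq|\cX|^n$. It follows that $\bbE[u_n(V_n-n\log|\cX|)^+]\leq1$.

Thus $u_n|V_n|/n$ is at most $u_n\log(c|\cX|)$ plus a non-negative term of mean at most $1/n$. It is therefore uniformly integrable. By \eqref{SMB}, $\phi_nV_n/n^2\to\alpha h$ in probability, and hence in $\rL_1$.
\end{proof}

\begin{remark}
Case (a) of \cite[Theorem 3.1]{SS} corresponds to a constant $w$ in (I). By H\"older's inequality, \eqref{QQ} holds whenever $w(X_0)$ and $Z$ have moments of conjugate orders. Under the hypothesis $\xi_0\in\rL_2$ proposed in \cite{SS}, Theorem \ref{TLs} says exactly when the assumption on the SI in case (c) is met.
\end{remark}

\section{Remainders and secondary rates}

From now on we assume \eqref{stand} and take additive WFs with $|\vphi|\leq w$. The quantity
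$$\Delta_n(\vphi)=\frac{\Hw-\alpha hn^2}{n}=\frac1n\sum_{i=1}^n\bbE\big[\vphi(X_i)(I_n-nh)\big]$$
is linear in $\vphi$, and \eqref{sec} says that $\Delta_n(\vphi)\to\rA_1$. For $B\subset\bbZ$ write $\BX_B=(X_j,j\in B)$.

\subsection{The upper bound}

For a letter $x$ and $l,m\geq0$, set
$$R_{l,m}(x)=\bbE\big[-\log f_{l+m+1}(\BX_{-l}^m)\,\big|\,X_0=x\big]-(l+m+1)h .$$

\begin{theorem}\label{Tup}
Assume \eqref{stand}. Let $\BX$ be a stationary RP with marginal $p$, and let $\phi_n$ be additive with $|\vphi|\leq w$.
\begin{description}
\item[\rm(I)] With a constant $C$ depending only on $p$ and $w$,
$$\big|\Hw-\alpha hn^2\big|\leq Cn\,\Gamma_n(w,\beta),\qquad n\geq1 .$$
\item[\rm(II)] If $\Gamma_\infty(w,\beta)<\infty$, then $R(x)=\lim_{l,m\to\infty}R_{l,m}(x)$ exists for every $x$, and \eqref{sec} holds with
$$\rA_1=\sum_xp(x)\vphi(x)R(x),$$
the series being absolutely convergent.
\end{description}
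\end{theorem}

\begin{proof}
{\it Step 1: continuity of conditional entropy.} We use the argument of Alicki--Fannes \cite{AF}, in Winter's form \cite{Wi}. Let $Y$ be a countable-valued variable and $\cG$ a $\sigma$-algebra. For a finite measure $\mu$, let $H_\mu=H_\mu(Y|\cG)$ be the mass of $\mu$ times the conditional entropy under the normalised measure.

Suppose that $P+\mu^-=P'+\mu^+$, where $P,P'$ are probability measures, $\mu^\pm$ have mass $\delta$, and all four entropies are finite. Conditioning on the component of a mixture lowers the entropy by an amount between $0$ and the entropy of the mixing weights. Therefore
$$H_P\leq H_{P+\mu^-}=H_{P'+\mu^+}\leq H_{P'}+H_{\mu^+}+\log(1+\delta)+\delta\log(1+1/\delta).$$
For $r\geq0$ we have $\log(1+1/\delta)\leq r+e^{-r}(1+1/\delta)$. By symmetry,
\begin{equation}\label{AFW}|H_P-H_{P'}|\leq H_{\mu^+}+H_{\mu^-}+(r+2)\delta+e^{-r}.\end{equation}

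{\it Step 2: dyadic blocks.} Let $\bbP_x$ and $\bbP'_x$ be $\bbP$ and $\bbP'$ conditioned on $X_0=x$. For $0\leq l\leq\infty$ and $0\leq m<\infty$, put
$$F_{l,m}(x)=H_{\bbP_x}(\BX_1^m|\BX_{-l}^0)-H_m .$$
Let $B_r=[2^r,2^{r+1})\cap[1,m]$ and $C_r=[2^{r+1},m]$. Under $\bbP'_x$, the string $\BX_1^m$ is independent of the past and has its usual law. The chain rule, applied from right to left, gives
\begin{equation}\label{chain}F_{l,m}(x)=\sum_{r:\,2^r\leq m}\Big[H_{\bbP_x}(\BX_{B_r}|\BX_{C_r},\BX_{-l}^0)
-H_{\bbP'_x}(\BX_{B_r}|\BX_{C_r},\BX_{-l}^0)\Big].\end{equation}
These entropies are finite because $H_1<\infty$ and $p(x)>0$.

The $r$th term involves only $\sigma(\BX_{-\infty}^0,\BX_{2^r}^\infty)$. Let $\mu_r^\pm$ be the positive and negative parts of $\bbP-\bbP'$ on this $\sigma$-algebra. Both have mass $\beta(2^r)$, and $\mu_r^+\leq\bbP$, $\mu_r^-\leq\bbP'$. Put $\mu^\pm_{r,x}=\mu_r^\pm(\,\cdot\,\cap\{X_0=x\})/p(x)$. Then $\bbP_x+\mu^-_{r,x}=\bbP'_x+\mu^+_{r,x}$, so $\mu^\pm_{r,x}$ have a common mass $\delta_r(x)$.

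By \eqref{AFW}, \eqref{Kraft} and Gibbs' inequality, the $r$th term in \eqref{chain} is bounded in absolute value, for all $l,m$, by
$$t_r(x)=2\sum_{2^r\leq j<2^{r+1}}\int\zeta(X_j)\,\rd(\mu^+_{r,x}+\mu^-_{r,x})+(r+2)\delta_r(x)+e^{-r}.$$
Apply \eqref{HL} under $\bbP$ and under $\bbP'$, which have the same one-digit marginals. Since $\zeta\geq\log2$ and $(r+2)/\log2\leq3\cdot2^r$,
$$\sum_xp(x)w(x)t_r(x)\leq7\cdot2^r\int_0^{\beta(2^r)}Q_wQ_\zeta+e^{-r}\bbE w(X_0).$$
As $\beta$ is non-increasing, summation over $r$ gives
\begin{equation}\label{tsum}\sum_{r:\,2^r\leq n}\sum_xp(x)w(x)t_r(x)\leq14\,\Gamma_n(w,\beta)+2\,\bbE w(X_0).\end{equation}
The time-reversed RP has the same $p$, $\beta$ and $H_m$. So the same bounds hold for its function $\widetilde F_{l,m}$.

{\it Step 3: conclusion.} The conditional expectation in the definition of $R_{l,m}(x)$ equals $\eta(x)+H_{\bbP_x}(\BX_{-l}^m)$. By the chain rule,
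\begin{equation}\label{Rdec}R_{l,m}(x)=\eta(x)-h+(H_l-lh)+(H_m-mh)+\widetilde F_{0,l}(x)+F_{l,m}(x).\end{equation}
Since $H(\BX_1^m|\BX_{-\infty}^0)=mh$, we also have $H_m-mh=-\sum_xp(x)F_{\infty,m}(x)$. Hence \eqref{tsum} yields
$$\sum_xp(x)w(x)|R_{l,m}(x)|\leq C\,\Gamma_n(w,\beta),\qquad l,m\leq n .$$
Assertion (I) follows, because
\begin{equation}\label{Ces}\Delta_n(\vphi)=\frac1n\sum_{i=1}^n\sum_xp(x)\vphi(x)R_{i-1,n-i}(x).\end{equation}

Now let $\Gamma_\infty(w,\beta)<\infty$. Fix $r$ and $x$. For $m\geq2^{r+1}$, both entropies in the $r$th term of \eqref{chain} are non-increasing in $l$ and in $m$. So this term converges as $m\to\infty$, whether $l$ is fixed or also tends to infinity. By \eqref{tsum} and dominated convergence in $(r,x)$, every term of \eqref{Rdec} converges in the norm $\sum_xp(x)w(x)|\cdot|$ as $l,m\to\infty$.

Thus the inner sums in \eqref{Ces} are bounded and tend to $\rA_1$ as $\min\{i,n-i\}\to\infty$. This proves (II).
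\end{proof}

\begin{remark}\label{rHa}
For $\vphi=w=1$, assertion (I) reads $H_n-nh\leq C\,\Gamma_n(1,\beta)$. Suppose that $\eta_0\in\rL_s$, $s>1$, and $\beta(k)=O(k^{-d})$. Lemma 13 in the arXiv version of \cite{Ha} assumes $d>2s/(s-1)$ and gives $H_n-nh=O(n^\theta)$ for $\theta>2s/(d(s-1))$. Since $\int_0^uQ_\zeta=O(u^{1-1/s})$, our bound is $O(1)$ as soon as $d>s/(s-1)$.
\end{remark}

\subsection{The lower bound}

We now attain the bound of Theorem \ref{Tup}, keeping the marginal exactly $p$ and imposing no regularity on $b$. The RP consists of overlapping random words, in the manner of Matheron's dead leaves model. Each word contains a repetition, which is a familiar source of mutual information between blocks; cf.\ \cite{De}.

\begin{theorem}\label{Tlow}
Assume \eqref{stand}, and let $b$ be a mixing rate. There exist a stationary ergodic RP with marginal $p$ and $\beta(k)\leq b(k)$ for all $k$, an additive WF with $1\leq\vphi\leq w$, and constants $c,C>0$ such that
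$$\Hw-\alpha hn^2\geq n\big(c\,\Gamma_n(w,b)-C\big),\qquad n\geq1 .$$
\end{theorem}

\begin{proof}
Write $\Gamma_n(w)$ and $\Gamma_n(1)$, omitting $b$. Constants may depend on $p,w,b$, but not on $n$.

{\it Step 1: the process.} Let $U$ be uniform on $(0,1)$ and $K=\#\{k\geq0:b(k)>U\}$. Then $K>k$ if and only if $U<b(k)$. By \eqref{xg},
\begin{equation}\label{GK}
\begin{aligned}
\Gamma_n(w)&=\bbE\big[\min\{K,n\}\,w(x_w(U))\,\zeta(x_\zeta(U))\big],\\
\Gamma_n(1)&=\bbE\big[\min\{K,n\}\,\zeta(x_\zeta(U))\big].
\end{aligned}
\end{equation}

Set $G(1)=\{1,2\}$ and $G(y)=\{\lceil y/2\rceil,\ldots,y\}$ for $y\geq2$. Then $|G(y)|\geq\max\{2,(y+1)/2\}$. For $y\geq2$, we have $v\in G(y)$ only if $v\leq y\leq2v$. Since $p$ is non-increasing and $p(2)\leq1/2$, for all letters $y,v$,
\begin{equation}\label{Gy}\log|G(y)|\geq\frac{\zeta(y)}2,\qquad
\sum_{y:\,v\in G(y)}\frac{p(y)}{|G(y)|}\leq2p(v)+\frac{p(v)}{2p(2)}\leq\frac{2p(v)}{p(2)} .\end{equation}

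A {\it type} is a triple $\lam=(\ell,x,y)$, where $\ell\in\{4,8,\ldots\}$ and $x,y\in\cX$. With $\veps=p(2)/2\leq1/4$, put
$$m_\lam=\veps\,\bbP\big(4\lfloor K/4\rfloor=\ell,\;x_w(U)=x,\;x_\zeta(U)=y\big),$$
and discard the types with $m_\lam=0$. A word of type $\lam$ is the string
$$x,Y_1,x,Y_2,\ldots,x,Y_{\ell/4},\;\;x,Y_1,x,Y_2,\ldots,x,Y_{\ell/4},$$
where the $Y_j$ are independent and uniform on $G(y)$.

A {\it tile} is a pair $(s,\lam)$ with $s\in\bbZ$. It occupies the sites $[s,s+\ell)$, carries a random word of type $\lam$, and is {\it present} with probability $m_\lam/\ell$. All words and presence indicators are independent. For $k\geq0$, the expected number of present tiles containing both $0$ and $k$ is
\begin{equation}\label{both}\sum_\lam\frac{m_\lam}{\ell}(\ell-k)^+\leq\veps\,\bbP(K>k)=\veps b(k).\end{equation}
In particular, a site is covered with probability at most $\veps$, and a.s.\ by finitely many present tiles.

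Order the tiles so that longer ones lie above shorter ones. Break ties by a fixed enumeration of types and then by $s$. Let $X_i$ be the letter at site $i$ of the top present tile there; we call that letter {\it visible}. At uncovered sites use independent background letters with a law $p'$. By \eqref{Gy},
$$\bbP(0\hbox{ is covered},\,X_0=v)\leq\veps\Big(\frac{p(v)}2+\frac{p(v)}{p(2)}\Big)\leq p(v).$$
So $p'$ can be chosen to make the marginal exactly $p$. The RP $\BX$ is stationary.

Fix $k\geq1$ and recompute $\BX_k^\infty$ ignoring all tiles that meet $(-\infty,0]$. The result is independent of $\BX_{-\infty}^0$. By \eqref{both}, it differs from $\BX_k^\infty$ with probability at most $\veps b(k)$. Hence $\beta(k)\leq2\veps b(k)\leq b(k)$. In particular, $\BX$ is ergodic.

{\it Step 2: the constant weight.} We show that
\begin{equation}\label{L1}\Delta_n(1)\geq c_1\Gamma_n(1)-C_1,\qquad c_1>0.\end{equation}
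We have $\Delta_n(1)=H_n-nh=\sum_{0\leq k<n}(h_k-h)$, where $h_k=H(X_0|\BX_{-k}^{-1})$.

Fix $k$ and call a tile long if $\ell>2k$. Construct $\BX^\circ$ like $\BX$, except that the $Y$-letters in the second half of each long word are drawn afresh. In a long word, a $Y$-letter and its repetition are more than $k$ sites apart. So $\BX^\circ$ and $\BX$ have the same law on $k+1$ consecutive sites, and therefore $h_k\geq h(\BX^\circ)$. Here $h(\cdot)$ denotes the SE rate.

Let $\Lambda_s$ list the present long tiles starting at $s$, by type. The sequence $\Lambda=(\Lambda_s)$ is IID and countable-valued, and
$$H(\Lambda_0)\leq\sum_{\lam:\,\ell>2k}a_\lam,\qquad a_\lam=\frac{m_\lam}{\ell}\log\frac{e\ell}{m_\lam}.$$
Using $m\log(\rho/m)\leq\rho$ with $\rho=p(x)p(y)\ell^{-2}$, we get
\begin{equation}\label{alam}\ell a_\lam\leq m_\lam\log(e\ell^3)+d_\lam,\qquad
d_\lam=m_\lam\big(\eta(x)+\eta(y)\big)+p(x)p(y)\ell^{-2}.\end{equation}
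Here $\sum_\lam d_\lam\leq2\veps H_1+1$. In particular, $H(\Lambda_0)<\infty$.

Long tiles lie above all others, so $\Lambda$ determines which of their letters are visible. Given $\Lambda$, the digits at the remaining sites are independent of the long words and have the same law in $\BX$ and $\BX^\circ$. Thus $H((\BX^\circ)_1^N|\Lambda)-H(\BX_1^N|\Lambda)$ is the expected sum of $\log|G(y)|$ over those $Y$-letters of long tiles whose two occurrences are both visible and in $[1,N]$.

A present tile has $\ell/4$ pairs of occurrences. Each pair is visible with probability at least $1-2\veps\geq1/2$. By \eqref{Gy} and Fatou's lemma,
$$h(\BX^\circ)\geq\lim_{N\to\infty}\frac1NH(\BX_1^N|\Lambda)+\frac1{16}\sum_{\lam:\,\ell>2k}m_\lam\zeta(y).$$
Pinsker's formula (see \cite{Ro}) states that $h(\BX,\Lambda)=h(\Lambda)+\lim_NN^{-1}H(\BX_1^N|\Lambda)$ for jointly stationary countable-valued RPs with finite one-digit entropies. So the limit above is at least $h-H(\Lambda_0)$, and
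$$h_k-h\geq\sum_{\lam:\,\ell>2k}\Big(\frac{m_\lam\zeta(y)}{16}-a_\lam\Big).$$
Summing over $k<n$ and using \eqref{alam},
$$\Delta_n(1)\geq\sum_\lam m_\lam\min\{\ell/2,n\}\Big(\frac{\zeta(y)}{16}-\frac{\log(e\ell^3)}{\ell}\Big)-\frac12\sum_\lam d_\lam .$$
The bracket is at least $\zeta(y)/32$ once $\ell$ exceeds an absolute constant. Replacing it by $\zeta(y)/32$ for the remaining types changes the sum by a bounded amount. Since $4\lfloor K/4\rfloor\geq K-3$, \eqref{GK} now gives \eqref{L1} with $c_1=\veps/64$.

{\it Step 3: the weight $w$.} We show that
\begin{equation}\label{L2}\Delta_n(w)\geq c_2\Gamma_n(w)-C_2\Gamma_n(1),\qquad c_2,C_2>0.\end{equation}
Fix $i\in[1,n]$. Partition the probability space into the events $A$ that specify the letter $X_i=v$ and the top present tile $\tau$ at $i$, or that there is none. Let $T$ be the set of sites of $\tau$ in $[1,n]$, with $T=\{i\}$ if there is no tile. Put $O=[1,n]\setminus T$. By Gibbs' inequality,
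\begin{equation}\label{Gibbs}\bbE[I_n|A]\geq H(\BX_1^n|A).\end{equation}

The event $A$ imposes separate conditions on independent variables. So an RP $\BX'$ with law $\bbP(\,\cdot\,|A)$ is obtained from an unconditioned copy $\BX$ as follows. Make $\tau$ present, redraw its word subject to having $v$ at $i$, and remove the tiles above $\tau$ that contain $i$. If there is no $\tau$, remove all tiles containing $i$ and set the background letter at $i$ to $v$.

Let $D$ consist of $i$ and of all sites in $[1,n]$ that share a present tile with $i$ in the unconditioned configuration. Then $D$ is an interval containing $i$, and $\BX'=\BX$ on $O\setminus D$. By \eqref{both}, $\bbP(j\in D)\leq b(|j-i|)$. The numbers $2^{-|J|-1}$, over intervals $J\ni i$, sum to $1$. So Gibbs' inequality, \eqref{Kraft} and \eqref{HL} give
$$H(D,\BX_D)\leq\bbE\Big[(|D|+1)\log2+2\sum_{j\in D}\zeta(X_j)\Big]
\leq\log2+3\,\bbE\sum_{j\in D}\zeta(X_j)\leq7\,\Gamma_n(1).$$
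The triple $(\BX'_O,D,\BX_D)$ determines $\BX_O$, and $H(\BX_O)\geq|O|h$ by the chain rule. Hence $H(\BX'_O)\geq|O|h-7\Gamma_n(1)$. By \eqref{Gibbs},
\begin{equation}\label{three}\bbE[I_n|A]-nh\geq H(\BX'_T|\BX'_O)-h|T|-7\,\Gamma_n(1).\end{equation}
Multiply \eqref{three} by $w(v)\bbP(A)/n$ and sum over $A$ and $i$. The left side becomes $\Delta_n(w)$. The last term becomes $-7\,\bbE w(X_0)\Gamma_n(1)$.

For the middle term, note that the sites in $[1,n]$ of the top tile at $i$ belong to $D$. By \eqref{HL}, the total loss is at most
$$\frac hn\sum_{i,j=1}^n\bbE\big[w(X_i){\bf1}(j\in D)\big]\leq2hS_n,\qquad S_n=\sum_{0\leq k<n}\int_0^{b(k)}Q_w .$$
For every $\delta>0$ there is $C_\delta$ with
\begin{equation}\label{Sn}S_n\leq\delta\,\Gamma_n(w)+C_\delta\Gamma_n(1).\end{equation}
If $\cX$ is finite, this holds because $w$ is bounded. If $\cX$ is infinite, then $Q_\zeta(u)\to\infty$ as $u\to0$. So $Q_\zeta\geq1/\delta$ on $(0,b(k))$ for all but finitely many $k$, and \eqref{Sn} follows again.

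The first term on the right of \eqref{three} is non-negative. Keep only those $A$ for which $\tau=(s,\lam)$ and $i$ is one of the odd positions of its word, which carry the fixed letter $x$. Then $v=x$, the word is unconditioned, and $\bbP(A)\geq m_\lam/(2\ell)$.

Put $t_s=|T|$. There are at least $\lfloor t_s/2\rfloor$ such $i$ in $T$. At least $\lfloor t_s/2\rfloor/2$ different variables $Y_j$ occur in $T$, and each is visible there in $\BX'$ with probability at least $1/2$. Condition on everything except the word of $\tau$; this determines $\BX'_O$ and the visible sites. By \eqref{Gy},
$$H(\BX'_T|\BX'_O)\geq\lfloor t_s/2\rfloor\,\zeta(y)/8 .$$
For fixed $\lam$ we have $\sum_st_s=\ell n$, with fewer than $\ell+n$ non-zero terms. By Cauchy--Schwarz, $\sum_st_s^2\geq\ell n\min\{\ell,n\}/2$. Therefore
$$\sum_s\lfloor t_s/2\rfloor^2\geq\frac14\sum_s(t_s^2-2t_s)\geq\frac{\ell n}8\big(\min\{\ell,n\}-4\big).$$
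So, by \eqref{GK}, the first term contributes at least
$$\frac1{128}\sum_\lam m_\lam w(x)\zeta(y)\big(\min\{\ell,n\}-4\big)\geq\frac{\veps}{128}\big(\Gamma_n(w)-7\,\Gamma_1(w)\big).$$
Choose $\delta$ in \eqref{Sn} with $2h\delta\leq\veps/256$. Since $\Gamma_n(1)\geq\log2$, we obtain \eqref{L2} with $c_2=\veps/256$.

{\it Step 4: conclusion.} Take $\kappa=C_2/c_1$ and $\vphi=(w+\kappa)/(1+\kappa)$. Then $1\leq\vphi\leq w$. By \eqref{L1}, \eqref{L2} and linearity,
$$(1+\kappa)\Delta_n(\vphi)\geq c_2\Gamma_n(w)-\kappa C_1 ,$$
which is the assertion.
\end{proof}

\begin{corollary}\label{Ciff}
Assume \eqref{stand}, and let $b$ be a mixing rate. The secondary rate exists for every stationary RP with marginal $p$ and $\beta\leq b$, and every additive WF with $|\vphi|\leq w$, if and only if
\begin{equation}\label{crit}\sum_{k\geq0}\int_0^{b(k)}Q_w(u)Q_\zeta(u)\,\rd u<\infty .\end{equation}
\end{corollary}

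\begin{proof}
Sufficiency is Theorem \ref{Tup}(II). If the series diverges, Theorem \ref{Tlow} gives $\Delta_n(\vphi)\to\infty$.
\end{proof}

\begin{example}
Criterion \eqref{crit} takes the following forms.
\begin{itemize}
\item[(a)] For finite $\cX$: $\sum_kb(k)<\infty$. If this fails, the worst remainder has order $n\sum_{k<n}b(k)$.
\item[(b)] For geometric $p$ and bounded $w$: $\sum_kb(k)\log\log(3/b(k))<\infty$. Using $\eta$ in place of $\zeta$ would give a single logarithm, so the rank is needed for the exact answer.
\item[(c)] For $p(x)\asymp x^{-s}$ and $w(x)=x^a$, $0\leq a<s-1$: $\sum_kb(k)^{1-a/(s-1)}\log(e/b(k))<\infty$.
\item[(d)] For $p(x)\asymp x^{-1}\log^{-s}(1+x)$, $s>2$, and bounded $w$: $\sum_kb(k)^{(s-2)/(s-1)}<\infty$. When $s\leq3$, no $I_n$ is square-integrable. Thus the secondary rate can exist although the $\rL_2$-SMB theorem fails.
\end{itemize}
\end{example}

\subsection{The Markovian and Gaussian cases}

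\begin{remark}
Let $\BX$ be a Markov chain satisfying the assumptions of Theorem \ref{Tup}(II). Let $\widetilde\xi_k$ be minus the logarithm of the transition probability of the reversed chain from $X_{-k+1}$ to $X_{-k}$. Factorising the probability of $\BX_{-l}^m$ outwards from $X_0$ gives
$$R(x)=\eta(x)-h+\sum_{k\geq1}\Big(\bbE[\xi_k+\widetilde\xi_k\,|\,X_0=x]-2h\Big).$$
For an IID process the series vanishes, and $\rA_1=\bbE[\vphi(X_0)\eta_0]-\alpha h$. This agrees with Eqn (2.2) of \cite{SS}, where the leading term is written as $n(n-1)\alpha h$.
\end{remark}

\begin{remark}
For densities, mixing and one-digit moments alone do not give a secondary rate. Let $X_k=N_k-N_{k-1}$, where the $N_k$ are IID standard normal. Then $\beta(k)=0$ for $k\geq2$, and $\eta_0$, $\xi_0$ have all moments. The covariance matrix of $\BX_1^n$ has determinant $n+1$, and $h=\frac12\log(2\pi e)$. So for $\vphi\equiv1$ we get $\Hw=hn^2+\frac n2\log(n+1)$. This is why Theorem \ref{Tup} is restricted to countable alphabets.
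\end{remark}

\begin{thebibliography}{99}
\bibitem{AC} P. Algoet, T. Cover. A sandwich proof of the Shannon--McMillan--Breiman theorem. {\it Ann. Probab.} {\bf16} (1988), 899--909.
\bibitem{AF} R. Alicki, M. Fannes. Continuity of quantum conditional information. {\it J. Phys. A} {\bf37} (2004), L55--L57.
\bibitem{Ba} A. Barron. The strong ergodic theorem for densities: generalized Shannon--McMillan--Breiman theorem. {\it Ann. Probab.} {\bf13} (1985), 1292--1303.
\bibitem{Br} R. Bradley. On quantiles and the central limit question for strongly mixing sequences. {\it J. Theoret. Probab.} {\bf10} (1997), 507--555.
\bibitem{De} \L. D\c{e}bowski. Mixing, ergodic, and nonergodic processes with rapidly growing information between blocks. arXiv:1103.3952.
\bibitem{DMR} P. Doukhan, P. Massart, E. Rio. The functional central limit theorem for strongly mixing processes. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf30} (1994), 63--82.
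\bibitem{El} P. Elias. Universal codeword sets and representations of the integers. {\it IEEE Trans. Inform. Theory} {\bf21} (1975), 194--203.
\bibitem{Ha} N. Haydn. The central limit theorem for uniformly strong mixing measures. {\it Stoch. Dyn.} {\bf12} (2012), 1250006; arXiv:0903.1325.
\bibitem{IT} A. Ionescu Tulcea. Contributions to information theory for abstract alphabets. {\it Ark. Mat.} {\bf4} (1961), 235--247.
\bibitem{KSS} M. Kelbert, I. Stuhl, Y. Suhov. Weighted entropy: basic inequalities. arXiv:1710.10798.
\bibitem{Ki} J. Kieffer. A simple proof of the Moy--Perez generalization of the Shannon--McMillan theorem. {\it Pacific J. Math.} {\bf51} (1974), 203--206.
\bibitem{Ro} V. Rokhlin. Lectures on the entropy theory of measure-preserving transformations. {\it Russian Math. Surveys} {\bf22}:5 (1967), 1--52.
\bibitem{SS} Y. Suhov, I. Stuhl. Weighted information and entropy rates. arXiv:1612.09169.
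\bibitem{Wi} A. Winter. Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints. {\it Comm. Math. Phys.} {\bf347} (2016), 291--313.
\bibitem{Wy} A. Wyner. An upper bound on the entropy series. {\it Inform. Control} {\bf20} (1972), 176--181.
\end{thebibliography}

\end{document}
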